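# The Price of Joint Constraints for Uncertainty Sets Built from Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distortion risk measures turn a distribution on $\mathbb R^n$ into a family of uncertainty sets, each of which certifies one linear constraint at a time. We ask what this family implies for joint constraints and for nonlinear losses. Let the reference distribution $Y$ be symmetric about the origin, and let $X$ be any distribution whose uncertainty sets lie inside those of $Y$. We bound, from above and below, the factor by which $Y$ must be inflated for its risk to bound that of $X$. For systems of linear constraints, uniformly over distortion risk measures, the optimal factor is $\Theta(n^{2/3})$. For conditional value-at-risk at level $\alpha$ it is $\min\{n^{2/3},\sqrt n\,\log^{1/4}(e/\alpha)\}$, up to a factor $O(\sqrt{\log 2n})$. For arbitrary convex losses, when $Y$ is a sample of size $N$ with $n^5\le N\le e^n$, it is $\sqrt{n\log N}$, up to a factor $O(\log\log N)$. The last result rests on a version of John's theorem for chains: $m$ nested symmetric convex bodies can be approximated by nested ellipsoids within a factor of optimal order $\sqrt{n\min\{n,\log 2m\}}$.

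*Subject classifications:* robust optimization; uncertainty sets; distortion risk measures; joint constraints; convex order.

## 1. Introduction

Bertsimas and Brown (2009) derive the uncertainty set of a robust linear constraint from a sample and a risk measure. Distortion risk measures yield polytopes called permutohulls, all of which are generated by the sets of conditional value-at-risk (CVaR). The construction concerns a single linear constraint. The first two of their closing questions ask what can be done for several constraints and for conic ones.

We study how much information about such problems the single-constraint sets contain. Write the uncertain vector as $\bar a+Y$, where $Y$ has mean zero, and let $\mathcal U_\alpha(Y)$ be its CVaR uncertainty set at level $\alpha$. Call a distribution $X$ *compatible* with $Y$ if $\mathcal U_\alpha(X)\subseteq\mathcal U_\alpha(Y)$ for every $\alpha$. These are exactly the distributions under which every single-constraint guarantee computed from $Y$ remains valid. A joint guarantee need not remain valid. It can be restored by computing it from inflated data $\lambda Y$, and the question is how large $\lambda$ must be.

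For symmetric $Y$, our results are as follows.

1. **Joint linear constraints (Theorem 3.1).** Inflation by $O(n^{2/3})$ suffices for any number of constraints and every distortion risk measure, and this order is optimal. For CVaR at level $\alpha$, the optimal factor is $\min\{n^{2/3},\sqrt n\log^{1/4}(e/\alpha)\}$ up to a factor $O(\sqrt{\log 2n})$.

2. **Convex losses (Theorem 5.1).** If $Y$ is a sample of size $N\ge16$, inflation by $O(\sqrt{n\log N\log\log N})$ suffices for all convex losses and all distortion risk measures at once. This includes conic constraints and convex recourse costs. For $n^5\le N\le e^n$, inflation by $\Omega(\sqrt{n\log N/\log\log N})$ is necessary. As a consequence, one linear program safely approximates the infinite family of constraints that define compatibility, with tightness factor $\sqrt n$ up to logarithms when $N$ is polynomial in $n$.

3. **Nested ellipsoids (Theorem 4.1).** John's theorem approximates a symmetric convex body by an ellipsoid within $\sqrt n$, but does not preserve inclusions. For a chain of $m$ bodies, the optimal factor for a chain of ellipsoids is $\Theta(\sqrt{n\min\{n,\log 2m\}})$.

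We do not close the logarithmic gaps in the first two items. For $N>e^n$, our bounds for convex losses are not claimed to match.

The sets $\mathcal U_\alpha$ are the zonoid trimmed regions of Koshevoy and Mosler (1997), and compatibility is their lift zonoid order, also called the linear convex order (Koshevoy and Mosler 1998). Related orders serve as constraints in Dentcheva and Ruszczyński (2009) and Noyan and Rudolf (2013). Compatibility is known to be weaker than the convex order when $n\ge2$ (Elton and Hill 1992, Pinelis 2025), even for radial distributions (Guéant 2026).

Quantitative comparisons are known for special reference distributions. Latała (2007) passes from linear functionals to norms when the reference vector is regular, and shows that no dimension-free comparison holds in general. Van Handel (2025) obtains dimension-free convex domination by a Gaussian vector. Khribch and Chérief-Abdellatif (2026) show that the analogous statement fails under Bernstein moment bounds. For a general reference distribution, classical arguments give $O(\sqrt n)$ for the expectation of a norm (John's theorem) and $n$ for any distortion risk measure of a norm (Auerbach's lemma). We know of no published bounds of the orders stated above.

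Section 2 collects the background. Section 3 treats joint linear constraints, Section 4 nested ellipsoids, and Section 5 convex losses. Section 6 concludes.

**Notation.** We write $|x|$ for the Euclidean norm, $x'$ for the transpose, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants. All random vectors are integrable. "Symmetric" means symmetric about the origin.

## 2. Background from Risk Theory

### 2.1. Risk Measures and Compatibility

We apply risk measures to losses. For $\alpha\in(0,1]$,
$$\mathrm{CVaR}_\alpha(W)=\inf_\theta\Big\{\theta+\tfrac1\alpha\mathbb E(W-\theta)_+\Big\}=\max\big\{\mathbb E[\xi W]:0\le\xi\le 1/\alpha,\ \mathbb E\xi=1\big\},$$
and $\mathrm{CVaR}_0$ is the limit as $\alpha\downarrow0$. A *distortion risk measure* is a mixture of these functionals. The uncertainty set $\mathcal U_\alpha(X)$ is the compact convex set with support function $u\mapsto\mathrm{CVaR}_\alpha(u'X)$.

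**Definition 2.1.** We write $X\prec Y$, and call $X$ *compatible* with $Y$, if $\mathcal U_\alpha(X)\subseteq\mathcal U_\alpha(Y)$ for all $\alpha\in(0,1]$.

We have $\mathbb E(W-\theta)_+=\sup_{0<\alpha\le1}\alpha(\mathrm{CVaR}_\alpha(W)-\theta)$. Hence $X\prec Y$ is equivalent to $\mathbb E(u'X-\theta)_+\le\mathbb E(u'Y-\theta)_+$ for all $u,\theta$. It implies $\mathbb EX=\mathbb EY$ and
$$\mathbb E(|u'X|-\theta)_+\le\mathbb E(|u'Y|-\theta)_+\qquad(u\in\mathbb R^n,\ \theta\ge0).\tag{1}$$
If both vectors are symmetric, (1) is equivalent to $X\prec Y$.

We write $X\le_{\rm cx}Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f:\mathbb R^n\to\mathbb R$. Applying this to $(f-\theta)_+$ shows that it is equivalent to $\rho(f(X))\le\rho(f(Y))$ for all convex $f$ and all distortion risk measures $\rho$.

**Remark 2.1.** Our upper bounds use compatibility only through (1) and $\mathbb EX=0$. For centered data that are not symmetric, they therefore hold with $Y$ replaced by $\varepsilon Y$ in the conclusion, where $\varepsilon$ is an independent random sign.

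### 2.2. Ridge Sums and Two Estimates

A *ridge sum* is a function $g(x)=\int(|u'x|-\theta)_+\,d\nu(u,\theta)$, where $\nu$ is a nonnegative measure on $\mathbb R^n\times\mathbb R_+$. By (1),
$$X\prec Y\quad\Longrightarrow\quad\mathbb Eg(X)\le\mathbb Eg(Y).\tag{2}$$
This standard test class is used, for example, by Davis and Power (2026). Our upper bounds come from ridge sums that majorize a given loss economically.

If $\mathbb P(|W|>s)\le2e^{-s^2/2\sigma^2}$ for all $s\ge0$, integration gives
$$\mathbb E(|W|-\theta)_+\le3\sigma e^{-\theta^2/2\sigma^2}\qquad(\theta\ge0).\tag{3}$$
If $\zeta$ is a symmetric vector of four-wise independent uniform signs, then $\mathbb E(\zeta'u)^4\le3|u|^4$. The Hölder and Paley–Zygmund inequalities give
$$\mathbb E|\zeta'u|\ge|u|/\sqrt3,\qquad\mathbb P(\zeta'u\ge|u|/2)\ge3/32.\tag{4}$$

## 3. Joint Linear Constraints

Consider constraints $x_j'(\bar a+Y)\le b_j$, $j=1,\dots,k$, that hold strictly at the mean. They all hold exactly when $h(Y)\le1$, where
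$$h(y)=\max_j\frac{(x_j'y)_+}{b_j-x_j'\bar a}.$$
The requirement $\mathrm{CVaR}_\alpha(h(Y))\le1$ is a joint CVaR constraint of the kind studied by Chen et al. (2010). More generally, call any finite, nonnegative, sublinear function a *gauge*.

**Definition 3.1.** Let $\kappa(n,\alpha)$ be the least $\kappa$ such that
$$\mathrm{CVaR}_\alpha(h(X))\le\mathrm{CVaR}_\alpha(h(\kappa Y))$$
for every gauge $h$ on $\mathbb R^n$, every symmetric $Y$, and every $X\prec Y$.

**Theorem 3.1.** *Let $\alpha\in(0,1]$ and $L=\log(e/\alpha)$. Then*
$$c\min\big\{n^{2/3},\ \sqrt n\,L^{1/4}\big\}\ \le\ \kappa(n,\alpha)\ \le\ C\min\big\{n^{2/3},\ \sqrt{nL},\ \sqrt{n\log 2n}\;L^{1/4}\big\}.$$
*In particular, the least factor valid for all distortion risk measures is $\Theta(n^{2/3})$.*

The last assertion follows from the displayed bounds by taking mixtures and letting $\alpha\downarrow0$.

### 3.1. The Upper Bound

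**Lemma 3.1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$. For some $\lambda\le C\min\{n^{2/3},\sqrt{nL},\sqrt{n\log2n}\,L^{1/4}\}$, there is a ridge sum $g$ such that*

(a) $g(x)\ge(\|x\|-1)_+$ *for all $x$;*

(b) $g(y)\le\lambda\|y\|$ *for all $y$;*

(c) $g(y)\le\alpha$ *whenever* $\|y\|\le1/\lambda$.

**Proof.** By John's theorem, after a linear change of variables the dual unit ball lies in the Euclidean unit ball and supports a random vector $u$ with $\mathbb Euu'=I/n$. Thus
$$|u'x|\le\|x\|\le|x|\le\sqrt n\,\|x\|.$$

*The bound $\sqrt{nL}$.* Let $\gamma$ be standard Gaussian and put $g(x)=2\mathbb E(|\gamma'x|-1/2)_+$. Then $g(x)\ge2\sqrt{2/\pi}\,|x|-1$ and $g(y)\le2\sqrt n\|y\|$. With $\lambda=6\sqrt{nL}$, inequality (3) gives $g(y)\le e^{-9L/2}\le\alpha$ when $\|y\|\le1/\lambda$.

*A multiscale construction.* Let $\mathcal Z$ be the set of powers of two in $[1/(4\sqrt n),1]$, and let $B=|\mathcal Z|\le C\log2n$. Put
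$$S_k(x)=\sum_{j\le k}\varepsilon_ju_j'x,$$
where the $u_j$ are independent copies of $u$ and the $\varepsilon_j$ are independent signs. For integers $1\le k_z\le16nz^2$, define the ridge sum
$$g(x)=128\sum_{z\in\mathcal Z}\frac{nz}{k_z}\,\mathbb E\big(|S_{k_z}(x)|-z/2\big)_+.$$

We first prove (a). Fix $x$ with $\|x\|=1$, and set $Z=|u'x|$ and $p_z=\mathbb P(Z\ge z)$. We have $Z\le1$, $\mathbb EZ^2\ge1/n$, and $\min\mathcal Z<1/(2\sqrt n)$. Rounding $Z$ down to a power of two gives
$$\sum_znz^2p_z\ge\tfrac n4\,\mathbb E\big[Z^2;\,Z\ge\min\mathcal Z\big]\ge\tfrac3{16}.$$
Lévy's inequality for sums of independent symmetric variables gives
$$\mathbb P(|S_k(x)|\ge z)\ge\tfrac12\big(1-(1-p_z)^k\big)\ge\tfrac14\min\{1,kp_z\}.$$
Therefore
$$g(x)\ge16\sum_z\min\{nz^2/k_z,\ nz^2p_z\}\ge16\sum_z\min\{1/16,\ nz^2p_z\}\ge1.$$
Since $g$ is convex and $g(0)=0$, it follows that $g(x)\ge\|x\|$ whenever $\|x\|\ge1$. This proves (a).

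Also $\mathbb E|S_k(y)|\le\sqrt k\,\|y\|$, so
$$g(y)\le128\,\|y\|\sum_z nz/\sqrt{k_z}.\tag{5}$$
We now make two choices of $k_z$. Both are admissible because $\lceil nz^2\rceil\le16nz^2$ on $\mathcal Z$.

*The bound $n^{2/3}$.* Take $k_z=\lceil\min\{nz^2,n^{2/3}z\}\rceil$. The sum in (5) is at most $\sum_z(\sqrt n+n^{2/3}\sqrt z)\le Cn^{2/3}$. Moreover, $k_z/z\le5n^{2/3}$ and $|S_k(y)|\le k\|y\|$. Thus $g(y)=0$ when $\|y\|\le1/(10n^{2/3})$.

*The bound $\sqrt{nB}\,L^{1/4}$.* If $L<B^2$, the Gaussian construction already gives this bound. Otherwise set
$$\Gamma^2=\sqrt L/B\ge1,\qquad k_z=\lceil nz^2/\Gamma^2\rceil,\qquad\lambda=128B\Gamma\sqrt n=128\sqrt{nB}\,L^{1/4}.$$
Then (5) gives (b). Suppose $\|y\|\le1/\lambda$. Terms with $k_z=1$ vanish, since $1/\lambda\le z/2$. For the other terms, $k_z\le2nz^2/\Gamma^2$, and Hoeffding's inequality allows us to use (3) with $\sigma=\sqrt{k_z}/\lambda$. The exponent satisfies
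$$\frac{z^2\lambda^2}{8k_z}\ge\frac{\Gamma^2\lambda^2}{16n}=1024L.$$
Summing gives $g(y)\le3e^{-1024L}\le\alpha$. ∎

**Proof of the upper bound in Theorem 3.1.** The function $\|x\|=\max\{h(x),h(-x)\}$ is a seminorm. By symmetry and subadditivity,
$$\mathrm{CVaR}_\alpha(\|Y\|)\le2\,\mathrm{CVaR}_\alpha(h(Y)).$$
Adding a vanishing multiple of $|x|$, we may assume it is a norm. The case $Y=0$ is trivial, so rescale $X$ and $Y$ to make $\mathrm{CVaR}_\alpha(\|Y\|)=1/\lambda$.

The event $\{\|Y\|>1/\lambda\}$ then has probability at most $\alpha$. Hence $\mathbb E[\|Y\|;\|Y\|>1/\lambda]\le\alpha/\lambda$, and (b) and (c) give $\mathbb Eg(Y)\le2\alpha$. By (a) and (2),
$$\mathrm{CVaR}_\alpha(\|X\|)\le1+\mathbb Eg(Y)/\alpha\le3.$$
Thus $\kappa(n,\alpha)\le6\lambda$. ∎

### 3.2. The Lower Bound

The example lets rare large outcomes dominate the sparse directions and frequent small outcomes dominate the dense ones.

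**Proof of the lower bound in Theorem 3.1.** Take $h=\|\cdot\|_\infty$. Let $X$ equal each signed unit vector $\pm e_i$ with probability $\alpha/(2n)$, and zero otherwise. Then $\mathrm{CVaR}_\alpha(h(X))=1$. For given $u$ and $\theta\ge0$, put $S=\{i:|u_i|>\theta\}$. We have
$$\mathbb E(|u'X|-\theta)_+\le\frac\alpha n\sqrt{|S|}\;|u_S|.\tag{6}$$

Let $\zeta$ be uniform on $\{-1,1\}^n$. If $S\ne\varnothing$, then $|u|>\theta$, and (4) gives $\mathbb E(4|\zeta'u|-\theta)_+\ge|u|$. So a component of $Y$ equal to $4\zeta$, with probability $q=\alpha\sqrt k/n$, ensures (1) whenever $|S|\le k$.

Taking $k=n$, with $Y=0$ otherwise, gives $\kappa(n,\alpha)\ge\sqrt n/4$. This settles the case $\alpha>1/50$.

For $\alpha\le1/50$, put
$$r=\Big\lfloor\min\Big\{n^{2/3},\frac{\log(1/\alpha)}{\log50}\Big\}\Big\rfloor,\qquad\ell=\lfloor n/r^{3/2}\rfloor,\qquad k=r\ell,\qquad\lambda=\frac{r\sqrt\ell}4.$$
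Let $Y$ equal $4\zeta$ with probability $q$, $\zeta/\lambda$ with probability $1/2$, and zero otherwise.

Suppose $|S|>k$. As in the Rademacher tail estimates of Montgomery-Smith (1990), partition $S$ into $r$ groups $G$, each of size at least $\ell$. By (4) and independence, with probability at least $\frac12(3/32)^r$ we have
$$\zeta'u\ge\tfrac12\sum_G|u_G|\ge\max\{2\lambda\theta,\ |u_S|/2\}.$$
On this event, $\zeta'u/\lambda-\theta\ge|u_S|/(4\lambda)$. Consequently
$$\mathbb E(|u'Y|-\theta)_+\ge\frac{(3/32)^r}{16\lambda}|u_S|\ge\frac{(3/32)^r}{4r^{1/4}}\cdot\frac{|u_S|}{\sqrt n}\ge\frac{\alpha|u_S|}{\sqrt n},$$
where the last step uses $\alpha\le50^{-r}$. Together with (6), this proves (1), so $X\prec Y$. Finally,
$$\mathrm{CVaR}_\alpha(h(Y))\le\frac1\lambda+\frac{4q}\alpha\le\frac{10}{\sqrt n\,r^{1/4}}.$$
Since $r\ge c\min\{n^{2/3},L\}$, the claim follows. ∎

## 4. Nested Ellipsoids

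A general convex loss behaves like a different norm at each scale. To treat the scales together, we need ellipsoidal approximations that respect their ordering.

**Theorem 4.1.** *Let $h_1\ge\dots\ge h_m$ be seminorms on $\mathbb R^n$. There are matrices $A_1\succeq\dots\succeq A_m\succeq0$ such that*
$$h_t(x)^2\le x'A_tx\le J^2h_t(x)^2\quad\text{for all }t,x,\tag{7}$$
*where*
$$J=\min\Big\{4n,\ \sqrt{3n(1+\log3m)}\Big\}.$$
*For every $n$ and $m$, some chain of norms requires $J\ge c\sqrt{n\min\{n,\log2m\}}$.*

### 4.1. A Triangular Representation

The next lemma is a finite form of interpolation by triangular contractions (Lance 1969, Katsoulis et al. 1993; see Dewilde and van der Veen 1998 for the state-space view). We include a proof because we need the rank bound.

**Lemma 4.1.** *Let finitely many vectors $x_i,y_j\in\mathbb R^n$ be placed in a single sequence. Suppose that $\sum x_ix_i'\preceq\sum y_jy_j'$ on every initial segment. Then $x_i=\sum_jT_{ij}y_j$ for a matrix $T$ with the following properties:*

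(a) *its operator norm is at most one;*

(b) *$T_{ij}=0$ unless $y_j$ precedes $x_i$;*

(c) *for every cut of the sequence, the submatrix indexed by the $x_i$ after the cut and the $y_j$ before it has rank at most $n$.*

**Proof.** Let $\mathbf Y$ have columns $y_j$. We process the sequence while maintaining a square matrix $\Pi$, initially zero, and $M=\mathbf Y\Pi$. The rows and columns of $\Pi$ belonging to unprocessed $y_j$ stay zero, and $MM'$ equals $\sum y_jy_j'-\sum x_ix_i'$ over the processed vectors.

On reaching $y_j$, add $e_je_j'$ to $\Pi$.

On reaching $x_i$, we have $x_ix_i'\preceq MM'$. Hence $x_i=M\eta$ for some $\eta$ in the row space of $M$ with $|\eta|\le1$. Let the $i$th row of $T$ be the transpose of $T_i=\Pi\eta$. Replace $\Pi$ by $\Pi(I-\beta\eta\eta')$, choosing $\beta$ so that $(I-\beta\eta\eta')^2=I-\eta\eta'$.

These updates preserve the stated invariants, and they give the representation and (b). At all times, $\Pi\Pi'+\sum T_iT_i'$ is the coordinate projection onto the processed $y$-indices. This gives (a).

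For (c), fix a cut. Let $\Pi_0$ be the current value of $\Pi$, let $\mathcal L$ be the current row space of $M$, and let $Q$ project onto the $y$-indices already processed. We claim that at all later times
$$\operatorname{range}(QM')\subseteq\mathcal L,\qquad Q\Pi=\Pi_0(Q+R)\ \text{ for some $R$ with }\operatorname{range}(R)\subseteq\mathcal L.$$
Both statements hold at the cut, with $R=0$. Processing a later $y_j$ changes neither $QM'$ nor $Q\Pi$. When $x_i$ is processed, the first statement gives $Q\eta\in\mathcal L$. The update subtracts $\beta Q\eta x_i'$ from $QM'$ and $\beta(Q+R)\eta\eta'$ from $R$, which preserves both statements.

Thus $QT_i=\Pi_0(Q+R)\eta\in\Pi_0\mathcal L$, a space of dimension at most $n$. ∎

### 4.2. Existence of the Ellipsoids

**Proof of the upper bound in Theorem 4.1.** Adding $\epsilon|x|$ to each $h_t$ and passing to a limit, we may assume they are norms.

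Suppose (7) is infeasible. The upper constraints for $t=1$ on a basis confine the chain $(A_t)$ to a compact set. Hence a finite subsystem is infeasible, even after a small relaxation. Separate it, and absorb the multipliers into the vectors. We obtain nonzero vectors $x_i,y_j$ with levels $s_i,t_j$ such that
$$\sum_ix_i'A_{s_i}x_i\le\sum_jy_j'A_{t_j}y_j\quad\text{for all }A_1\succeq\dots\succeq A_m\succeq0,$$
while the vectors $a=(h_{s_i}(x_i))_i$ and $b=(h_{t_j}(y_j))_j$ satisfy $|a|>J|b|$.

Choosing $A_t=vv'$ for $t\le r$ and $A_t=0$ for $t>r$ gives
$$\sum_{s_i\le r}x_ix_i'\preceq\sum_{t_j\le r}y_jy_j'\qquad\text{for all }r.$$
Order the vectors by level, with the $y$'s first within each level, and apply Lemma 4.1. If $T_{ij}\ne0$, then $t_j\le s_i$, so $h_{s_i}(y_j)\le b_j$. The triangle inequality now gives
$$|a|^2\le\sum_{i,j}|T_{ij}|a_ib_j.$$
It therefore suffices to prove
$$\Theta:=\sum_{i,j}|T_{ij}|\hat a_i\hat b_j\le J,\qquad\text{where }\hat a=a/|a|,\quad\hat b=b/|b|.$$

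*The logarithmic bound.* Define
$$\delta_r=\frac1m+\sum_{s_i=r}\hat a_i^2+\sum_{t_j=r}\hat b_j^2,\qquad\Delta(t,s)=\delta_t+\dots+\delta_s.$$
Then $\sum_r\delta_r=3$. For each $r$, the submatrix with $t_j\le r\le s_i$ is a contraction of rank at most $n$. Its squared entries sum to at most $n$, so
$$\sum_{i,j}T_{ij}^2\,\Delta(t_j,s_i)\le3n.$$
For each $s$,
$$\sum_{t\le s}\frac{\delta_t}{\Delta(t,s)}\le1+\log\frac{\Delta(1,s)}{\delta_s}\le1+\log3m.$$
Hence $\sum_{t_j\le s_i}\hat a_i^2\hat b_j^2/\Delta(t_j,s_i)\le1+\log3m$. Cauchy–Schwarz gives $\Theta^2\le3n(1+\log3m)$.

*The linear bound.* We adapt the Hankel operator argument that Boyd and Doyle (1987) use to compare peak and mean-square gains. Partition $[0,2]$ into intervals of lengths $\hat a_i^2$ and $\hat b_j^2$, in the order of the sequence. Set $k(\sigma,\tau)=T_{ij}/(\hat a_i\hat b_j)$ when $\sigma$ lies in the interval of $y_j$ and $\tau$ in that of $x_i$. Set $k=0$ elsewhere.

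The kernel is supported on $\sigma<\tau$, defines a contraction on $L^2$, and satisfies $\iint|k|=\Theta$. For each $\theta$, its restriction to $\sigma<\theta<\tau$ has rank at most $n$. This restriction is therefore a sum of at most $n$ products $\phi(\sigma)\psi(\tau)$ with $\|\phi\|_2,\|\psi\|_2\le1$. Cauchy–Schwarz gives $\int_0^\infty|k(\theta-r,\theta+r)|\,dr\le n$, and so
$$\Theta=2\int_0^2\!\!\int_0^\infty|k(\theta-r,\theta+r)|\,dr\,d\theta\le4n.\qquad∎$$

### 4.3. Optimality

**Proof of the lower bound in Theorem 4.1.** A constant chain of $\ell_\infty$ norms requires $J\ge\sqrt n$. So assume $m\ge1600$, and put
$$k=\min\{n,\lfloor\log m/\log1600\rfloor\},\qquad d=\lfloor n/k\rfloor.$$
Then $m\ge k^2400^k$. It is enough to construct the chain in dimension $kd$.

On $\mathbb R^k$, let $\|z\|=\max_l|z_l+\dots+z_k|$ and $D=\operatorname{diag}(1-400^{-j})_{j\le k}$. Summation by parts shows that $\|Dz\|\le\|z\|$. On $(\mathbb R^k)^d$, take
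$$h_t(z^1,\dots,z^d)=\max_i\|D^tz^i\|.$$

Suppose (7) holds. Average over permutations and sign changes of the $d$ blocks, so that $A_t=I_d\otimes G_t$. Testing on $(z,0,\dots,0)$ and $(z,\dots,z)$ shows that $Q_t=D^{-t}G_tD^{-t}$ satisfies
$$\|z\|^2\le z'Q_tz\le J_0^2\|z\|^2,\qquad DQ_{t+1}D\preceq Q_t,\qquad J_0=J/\sqrt d.$$
We show that $J_0\ge k/\sqrt2$, and may assume $J_0\le k$.

The average $Q=\frac1m\sum_tQ_t$ satisfies $DQD\preceq(1+k^2/m)Q$. Put $\mu_j=(1-400^{-k})(1-400^{-j})$. It follows that the matrix $\big((1-\mu_i\mu_j)Q_{ij}\big)$ is positive semidefinite. Since $400^{-j}\le1-\mu_j\le2\cdot400^{-j}$,
$$\frac{|Q_{ij}|}{\sqrt{Q_{ii}Q_{jj}}}\le\frac{\sqrt{(1-\mu_i^2)(1-\mu_j^2)}}{1-\mu_i\mu_j}\le2\sqrt2\cdot20^{-|i-j|}.$$
The off-diagonal sums of these ratios are below $1/3$. Thus $z'Qz$ lies between $\frac23\operatorname{tr}Q$ and $\frac43\operatorname{tr}Q$ for every sign vector $z$.

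The all-ones vector has norm $k$, and the alternating vector has norm $1$. Hence $k^2\le\frac43\operatorname{tr}Q\le2J_0^2$. We conclude that $J\ge k\sqrt{d/2}\ge\sqrt{nk}/2$. ∎

## 5. Convex Losses and the Sample Size

We now turn to the data-driven setting. A *symmetric sample of size $N$* is a symmetric random vector that is uniform on a list of $N$ points. As in Bertsimas and Brown (2009, Remark 4.1), the list may contain repetitions.

**Definition 5.1.** Let $\lambda(n,N)$ be the infimum of those $\lambda\ge1$ such that $X\le_{\rm cx}\lambda Y$ whenever $Y$ is a symmetric sample of size at most $N$ in $\mathbb R^n$ and $X\prec Y$.

**Theorem 5.1.** *For all $n\ge1$ and $N\ge16$,*
$$\lambda(n,N)\le C\sqrt{n\log N\log\log N}.$$
*If also $N\ge n^5$, then*
$$\lambda(n,N)\ge c\min\Big\{n,\ \sqrt{\frac{n\log N}{\log\log N}}\Big\}.$$

### 5.1. The Upper Bound

**Proof.** By (1), $X$ is supported in the convex hull of the support of $Y$. Also $\mathbb EX=0$.

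*Step 1: Even losses.* Let $\tilde X$ be an independent copy of $X$. For convex $f$, put $f_e(x)=(f(x)+f(-x))/2$. Jensen's inequality and convexity give
$$\mathbb Ef(X)\le\mathbb Ef(X-\tilde X)\le\mathbb Ef_e(2X),$$
and symmetry gives $\mathbb Ef_e(\lambda Y)=\mathbb Ef(\lambda Y)$. At the cost of a factor of two, we may thus assume that $f$ is even with $f(0)=0$. Approximating from below, we may further assume
$$f(x)=\max_j(|u_j'x|-c_j)_+,\qquad c_j\ge0,$$
with finitely many terms.

*Step 2: Only $O(\log N)$ scales matter.* Put $a=\mathbb Ef(2Y)$. Call $j$ *relevant* if $|u_j'y|>c_j$ for some sample point $y$. The other terms vanish on the support of $X$. For relevant $j$, we have $c_j<f(2y)\le Na$. If $a=0$, no term is relevant and we are done.

Otherwise, set $m=\lceil\log_2N\rceil+1$ and $\theta_t=2^{m-t}a$ for $1\le t\le m$. Thus $Na\le\theta_1<2Na$ and $\theta_m=a$. Define decreasing seminorms
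$$h_t(x)=\max\{|u_j'x|:\ j\text{ relevant},\ c_j\le\theta_t\},$$
where an empty maximum is zero. Then
$$f(x)\ge h_t(x)-\theta_t\quad\text{for all }t,x,\qquad f(X)\le\frac a2+\max_t\Big(h_t(X)-\frac{\theta_t}2\Big)_+.\tag{8}$$
For the second inequality, note that every relevant $c_j$ either lies in some $(\theta_t/2,\theta_t]$ or is at most $a/2$.

*Step 3: A ridge majorant.* Take $A_t$ and $J$ from Theorem 4.1. Put $A_{m+1}=0$ and $D_s=A_s-A_{s+1}\succeq0$. Let $\gamma_s$ be centered Gaussian with covariance $D_s$, and define
$$g(x)=2\sum_{s=1}^m\mathbb E\big(|\gamma_s'x|-\theta_s/8\big)_+.$$
For each $t$, keeping only the terms with $s\ge t$ gives
$$g(x)\ge2\sqrt{2/\pi}\sum_{s\ge t}(x'D_sx)^{1/2}-\frac{\theta_t}2\ge(x'A_tx)^{1/2}-\frac{\theta_t}2\ge h_t(x)-\frac{\theta_t}2.$$
By (8) and (2), $\mathbb Ef(X)\le a/2+\mathbb Eg(Y)$.

*Step 4: Evaluation on the sample.* Put $\Lambda=16J\sqrt{\log N}$. Given $y$, let $t$ be the first index with $\Lambda h_t(y)>\theta_t$. Set $t=m+1$ if there is none.

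For $s<t$, the standard deviation of $\gamma_s'y$ is at most $Jh_s(y)\le\theta_s/(16\sqrt{\log N})$. By (3), these terms contribute to $g(y)$ at most
$$\tfrac38N^{-2}\sum_s\theta_s\le\frac{3a}{2N}\le\frac a2.$$
If $t\le m$, Cauchy–Schwarz bounds the remaining terms by
$$2\sum_{s\ge t}(y'D_sy)^{1/2}\le2\sqrt m\,(y'A_ty)^{1/2}\le2\sqrt m\,Jh_t(y).$$
Let $\Lambda_1=\max\{2\Lambda,4\sqrt mJ\}$. By (8) and the choice of $t$,
$$f(\Lambda_1y)\ge\Lambda_1h_t(y)/2\ge2\sqrt m\,Jh_t(y).$$
In all cases, therefore, $g(y)\le a/2+f(\Lambda_1y)$.

A convex function vanishing at zero is superadditive along rays. Hence
$$\mathbb Ef(X)\le\mathbb Ef(2Y)+\mathbb Ef(\Lambda_1Y)\le\mathbb Ef((2+\Lambda_1)Y).$$
Since $m\le C\log N$ and $J\le C\sqrt{n\log\log N}$, the bound follows. ∎

### 5.2. The Lower Bound

The example places $m$ blocks of coordinates at different scales. Any single linear constraint sees only a bounded number of blocks effectively, while a convex loss sees all of them.

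**Proof.** Fix $1\le m\le n$ and put $d=\lfloor n/m\rfloor$. Use $m$ blocks of $d$ coordinates, writing $x^j$ for the $j$th block of $x$. Set
$$K=2m,\qquad a_j=K^{-j},\qquad\mu=\frac{a_m}{2m^2},\qquad p_j=\frac{\mu}{a_j},\qquad\lambda=\frac{m\sqrt d}{100}.$$
Then $p_j\le1/(2m^2)$ and $\sum_jp_j\le1$.

With probability $p_j$, let $X$ be $a_j$ times a uniformly chosen signed unit coordinate vector in block $j$. Otherwise let $X=0$.

Let $\zeta$ be uniform on a symmetric list of $H\le16n^2$ sign vectors with four-wise independent coordinates. Such a list is constructed by Alon et al. (1986). Write $\zeta^{(j)}$ for $\zeta$ with all blocks except $j$ set to zero. Put
$$k=\Big\lceil\frac{\sqrt d}{10mp_1}\Big\rceil,\qquad q=\frac1{2mk},\qquad R=\frac{20\mu}{q\sqrt d}\ge4a_1.$$
Define $Y$ to equal

- $a_j\zeta^{(j)}/(2\lambda)$ with probability $1/(2m)$, for each $j$;
- $R\zeta$ with probability $q$;
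- zero otherwise.

This is a symmetric sample of size $2mkH\le16n^{5/2}(2m)^{m+1}$.

*Compatibility.* Fix $u$ and $\theta\ge0$, and put $r=|u|$ and $r_j=|u^j|$. Let $\psi_j$ be the contribution of block $j$ to $\mathbb E(|u'X|-\theta)_+$. Then
$$\psi_j\le\frac\mu d\sum_i|u^j_i|\,\mathbf 1\{a_j|u^j_i|>\theta\}\le\frac\mu{\sqrt d}\,r_j\min\Big\{1,\frac{r_j}{\tau_j}\Big\},\qquad\tau_j=\frac{\theta\sqrt d}{a_j},\tag{9}$$
where the minimum is read as $1$ if $\theta=0$. By (4),
$$\mathbb E(|\zeta'w|-\theta)_+\ge|w|/4\qquad\text{whenever }|w|\ge4\theta.\tag{10}$$

If $a_jr_j\ge8\lambda\theta$, then (10) shows that the $j$th component of $Y$ contributes at least
$$\frac{a_jr_j}{16m\lambda}\ge\frac{\mu r_j}{\sqrt d}\ge\psi_j.$$

For each remaining block, $\theta>0$ and $r_j<8\lambda\theta/a_j\le K\tau_j$. Divide these blocks into three classes.

- For blocks with $K\tau_j\le r$, the numbers $r_j$ sum to at most $2r$, by a geometric series.
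- For blocks with $\tau_j\ge r$, the numbers $r_j^2/\tau_j\le r^2/\tau_j$ also sum to at most $2r$.
- At most one block satisfies $\tau_j<r<K\tau_j$, and it has $r_j\le r$.

By (9), the remaining blocks contribute at most $5\mu r/\sqrt d$ in total. Their contribution is zero unless $a_1r>\theta$. In that case $Rr\ge4\theta$, so by (10) the component $R\zeta$ contributes at least $qRr/4=5\mu r/\sqrt d$. Thus (1) holds, and $X\prec Y$.

*Failure of the convex order.* Let
$$f(x)=\max_j\big(\|x^j\|_\infty-a_j/2\big)_+.$$
Then $\mathbb Ef(X)=m\mu/2$. The function $f(\lambda Y)$ vanishes except on the component $R\zeta$, so
$$\mathbb Ef(\lambda Y)\le q\lambda R=m\mu/5.$$
Smaller inflation factors fail as well, because $\mathbb Ef(sY)$ is nondecreasing in $s\ge0$.

We conclude that $\lambda(n,N)\ge m\sqrt d/100\ge\sqrt{mn/2}/100$ whenever $N\ge16n^{5/2}(2m)^{m+1}$. If $N\ge n^5$ and $N$ exceeds an absolute constant, this permits $m\ge c\min\{n,\log N/\log\log N\}$. The remaining cases have $n$ and $N$ bounded, and follow from $\lambda(n,N)\ge1$ by reducing $c$. ∎

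### 5.3. Connecting to Linear Optimization

Suppose an outcome $X(z)$ takes finitely many values $x_i(z)$, affine in a decision $z$, with fixed probabilities $p_i$. The set
$$\mathcal F(Y)=\{z:X(z)\prec Y\}$$
is defined by a CVaR constraint for every direction and every level. If $Y$ is uniform on $y_1,\dots,y_N$, let $\mathcal L(Y)$ be the set of $z$ for which there is $\pi\ge0$ with
$$\sum_j\pi_{ij}=p_i,\qquad\sum_i\pi_{ij}=\frac1N,\qquad p_ix_i(z)=\sum_j\pi_{ij}y_j.$$
This is a linear system of polynomial size.

**Corollary 5.1.** *If $Y$ is a symmetric sample of size $N\ge16$, then*
$$\mathcal L(Y)\subseteq\mathcal F(Y)\subseteq\mathcal L(\lambda Y)\qquad\text{for }\lambda=C\sqrt{n\log N\log\log N}.$$
*For $n^5\le N\le e^n$, this tightness factor for $\mathcal L$ is optimal, over samples of size at most $N$, up to a factor $O(\log\log N)$.*

**Proof.** By Strassen's (1965) theorem, $X\le_{\rm cx}Y$ holds exactly when there is a coupling with $\mathbb E[Y\mid X]=X$. Thus $z\in\mathcal L(Y)$ if and only if $X(z)\le_{\rm cx}Y$. Apply Theorem 5.1, noting that the vector $X$ in its lower bound has finite support. ∎

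## 6. Conclusions

For symmetric data, single-constraint uncertainty sets control joint and nonlinear risk after an inflation that does not depend on the number of constraints. For joint linear constraints, the optimal factor grows from order $\sqrt n$ at a fixed risk level to order $n^{2/3}$ in the extreme tail. For arbitrary convex losses and sample sizes between $n^5$ and $e^n$, it is $\sqrt{n\log N}$ up to an iterated logarithm.

Several directions remain.

1. *The logarithmic gaps.* We do not know whether the factor $\sqrt{\log2n}$ in Theorem 3.1 is needed, or which power of $\log\log N$ is correct in Theorem 5.1.
2. *Restricted directions.* Many dominance models compare only nonnegative combinations of the outcomes. Our ridge sums use both signs.
3. *Particular risk measures.* Theorem 3.1 gives the worst case over distortion risk measures and nearly determines the factor for each CVaR. Other distortions may admit smaller factors.
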